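# Deterministic Identification Over Poisson Channels With Additive Decoders or Lattice Codebooks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study deterministic identification (DI) over the discrete-time Poisson channel with positive dark current, peak and average power constraints, and fixed positive error bounds whose sum is below one. In the scale $2^{(n\log n)R}$, Salariseddigh *et al.* obtained the rate $1/4$ from a sphere packing and a distance decoder, whereas the capacity is now known to be $1/2$. We prove two converses that account for this gap. First, suppose that each decision is a deterministic function of $n^{o(1)}$ threshold comparisons on linear combinations of $k$ additive statistics of the output, with $k$ fixed. Then the best rate over all codebooks is exactly $\frac12(1-2^{-k})$. Second, suppose that the codebook consists of all admissible points of a shifted lattice in a box. Then the best rate over all decoders is exactly $1/4$.

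## I. Introduction

In identification [2], the receiver has one message in mind and must decide whether that message was sent. The task is natural in molecular communication, where a device may be built to react to a single event. The Poisson channel is the standard model for the molecule counts that such a device observes.

Salariseddigh, Pereg, Boche, Deppe and Schober [1] showed that a deterministic encoder supports $2^{(n\log n)R}$ messages on this channel, and placed the optimal $R$ between $1/4$ and $3/2$. Their codewords form a packing that fills a cube. Their receiver adds up one number per time slot and checks whether the total lies in an interval. Colomer, Deppe, Boche and Winter [3], [6] have since proved that the capacity is $1/2$. Their codes consist of nested clusters, and their receiver evaluates one statistic for every level of nesting.

In this work, we ask whether this additional structure is necessary. A better codebook, or a better function to add up, might conceivably take the simple receiver of [1] to capacity. Likewise, a better decoder might take a regular packing to capacity. We show that a receiver of this kind cannot exceed $1/4$ with any codebook, and that a lattice packing of the cube cannot exceed $1/4$ with any decoder.

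More generally, we determine the capacity of deterministic threshold decoders with a fixed number $k$ of additive statistics. It equals $1/4,\ 3/8,\ 7/16,\dots$ for $k=1,2,3,\dots$. The statistics may be nonlinear, and may depend arbitrarily on the message and the time slot. Minimum-distance arguments cannot prove such bounds, because pairwise distinguishability already permits the rate $1/2$.

Section II gives the definitions and Section III reviews earlier work. Section IV contains the results and their proofs, and Section V concludes.

## II. Definitions

### A. Notation

Logarithms are natural. The rate $\log N/(n\log n)$ of a code of size $N$ does not depend on the base. We write $|\cdot|$ for the Euclidean norm of a vector, the Frobenius norm of a matrix, and the size of a set. The operator norm is $\|\cdot\|$, and the maximum norm is $|\cdot|_\infty$.

Constants $C$, and constants in $O(\cdot)$, may depend on all fixed parameters, but not on $n$ or on the code. Throughout, $n$ is sufficiently large. We use repeatedly that a ball of radius $\rho\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,\rho)^n$.

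### B. Poisson Channel

The channel is memoryless, with law
$$W(y|x)=e^{-(\lambda+x)}\frac{(\lambda+x)^y}{y!},\qquad y\in\mathbb N_0,$$
where the dark current $\lambda>0$ is fixed. An input $u\in\mathbb R^n$ is *admissible* if $0<u_t\le P_{\max}$ for all $t$ and $\sum_tu_t\le nP_{\rm avg}$. Both power limits are fixed and positive. With $A=\min(P_{\max},P_{\rm avg})$, every point of $(0,A]^n$ is admissible.

### C. Coding for the Poisson Channel

**Definition 1 (DI code).** A DI code with error bounds $(\lambda_1,\lambda_2)$ consists of a finite set $\mathcal U$ of admissible inputs and regions $\mathcal D_u\subset\mathbb N_0^n$ such that
$$W^n(\mathcal D_u|u)\ge1-\lambda_1,\qquad W^n(\mathcal D_u|u')\le\lambda_2$$
for all distinct $u,u'\in\mathcal U$.

**Definition 2 (Additive decoder).** An *additive statistic* is a function $S(y)=\sum_{t=1}^nf_t(y_t)$, with arbitrary $f_t:\mathbb N_0\to\mathbb R$. A *$(k,m)$-region* is a set
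$$\{y:\ \Gamma(\mathbf 1[S_1(y)\le c_1],\dots,\mathbf 1[S_m(y)\le c_m])=1\},$$
where $\Gamma$ is any Boolean function, the $c_i$ are real, and the additive statistics $S_1,\dots,S_m$ span a linear space of dimension at most $k$.

Such a receiver keeps $k$ running sums and then makes $m$ comparisons on their linear combinations. The distance decoder of [1], entropy-typical sets, and likelihood-ratio tests between two product distributions all give $(1,2)$-regions. Some limit on $m$ is needed, since one real sum with rationally independent weights determines $y$.

**Definition 3 (Lattice code).** A *lattice code* is a DI code whose codebook is the set of all admissible points of $(x_0+\Lambda)\cap\mathcal B$. Here $\Lambda\subset\mathbb R^n$ is a lattice of any rank, $x_0\in\mathbb R^n$, and $\mathcal B$ is a product of intervals. The decoding regions are unrestricted.

For example, every linear code over $\mathbb Z_q$, sent with the levels $A/q,2A/q,\dots,A$, has a codebook of this form.

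## III. Previous Contributions

### A. Capacity Bounds

The upper bound $3/2$ of [1] was lowered to $1/2$ in [3]. For Gaussian channels, Boche, Deppe, Mahmoodi and Omidi [4] raised the achievable rate from $1/4$ to $3/8$ with hierarchical "galaxy" codes. Colomer *et al.* then reached $1/2$ for Gaussian channels [5], and for Bernoulli and Poisson channels [6]. Huffmann and Boche [7] obtained $1/2$ for Gaussian noise with memory, using constructions that draw on lattice theory. Our lattice converse concerns only the full lattice codebooks of Definition 3.

With $k$ layers and $k$ projections, the codes of [5], [6] approach the rate $\frac12(1-2^{-k})$. The achievable rates in Theorem 1 below are therefore due to those authors, and we include a short proof only for completeness. They also observe that the usual typicality construction stops at $1/4$. We know of no earlier converse below $1/2$ that covers all additive statistics, or all decoders for lattice codes.

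### B. Related Techniques

Our first converse leads to a family of points, each lying on a surface that avoids all the other points. For lines and flats, this is the minimal distance problem studied in [8], [9]. There the dimension is fixed and the separation tends to zero. Here the dimension $n$ grows, the relative separation exceeds $n^{-1/2}$, and the surfaces are curved.

We borrow Behrend's use of vectors of constant norm [10], Esseen's concentration inequality [11], and the cap-averaging step of the Elias–Bassalygo bound [12]. The lattice converse combines Banaszczyk's discrete Gaussian estimates [13] with the $\chi^2$ method for mixtures [14].

## IV. Main Results

Fix $\lambda_1,\lambda_2>0$ with $\lambda_1+\lambda_2<1$.

**Theorem 1.** *Fix $k\ge1$, and let $2k\le m_n=n^{o(1)}$. The largest size $N$ of a DI code whose decoding regions are all $(k,m_n)$-regions satisfies*
$$\lim_{n\to\infty}\frac{\log N}{n\log n}=\frac12\left(1-2^{-k}\right).$$

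**Theorem 2.** *The largest size $N$ of a lattice code satisfies*
$$\log N=\tfrac14\,n\log n+O(n).$$

### A. Achievability Proof for Theorem 1

*Codebook construction.* Fix a small $\varepsilon>0$. For $1\le l\le k+1$, put
$$\alpha_l=(\tfrac12-\varepsilon)(1-2^{1-l}),\qquad r_l=\tfrac A2\,n^{-\alpha_l}.$$
For $l\le k$, let $\mathcal P_l\subset(0,r_l]^n$ be a maximal set with pairwise distances at least $4r_{l+1}\sqrt n$. Balls of that radius around its points cover the cube, so $|\mathcal P_l|\ge(r_l/(Cr_{l+1}))^n$.

Consider all sums $u=d_1+\dots+d_k$ with $d_l\in\mathcal P_l$. The tail $u^{(l)}=d_l+\dots+d_k$ lies in $(0,2r_l]^n$, so $u$ is admissible. If the summands of $u$ and $u'$ first differ at level $l$, then
$$u-u'=u^{(l)}-u'^{(l)},\qquad |u-u'|\ge2r_{l+1}\sqrt n. \tag{1}$$
In particular, the sums are distinct. Keep a largest class on which every $\lfloor|u^{(l)}|^2\rfloor$ is constant. This costs a factor $n^{O(1)}$, and leaves
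$$\log N\ge\alpha_{k+1}\,n\log n-O(n).$$

*Decoding.* Define
$$Z_{u,l}(y)=\frac{1}{|u^{(l)}|}\sum_tu^{(l)}_t\,(y_t-\lambda-u_t),$$
and accept $u$ if $|Z_{u,l}(y)|\le n^{\varepsilon/2}$ for all $l\le k$. This is a $(k,2k)$-region.

*Error analysis.* Under every codeword, $Z_{u,l}$ has variance at most $\lambda+A$. Under $u$ it has mean zero. If $u'$ first differs from $u$ at level $l$, then (1) gives
$$\langle u^{(l)},u-u'\rangle=\tfrac12\left(|u-u'|^2+|u^{(l)}|^2-|u'^{(l)}|^2\right)\ge nr_{l+1}^2 .$$
Hence
$$\mathbb E_{u'}Z_{u,l}\le-\frac{\sqrt n\,r_{l+1}^2}{2r_l}=-\frac A4\,n^{\varepsilon}. \tag{2}$$
Both error probabilities vanish by Chebyshev's inequality. Letting $\varepsilon\to0$ completes the proof. ∎

### B. Upper Bound (Converse Proof for Theorem 1)

Lemma 3 replaces each decoder by $k$ smooth functions of the input that separate its codeword from all others. Lemma 4 shows that we can localize the codewords and, at almost no extra cost in code size, partly localize the gradients of these functions. We iterate this step until one codeword remains.

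Fix $\varepsilon\in(0,\frac1{10})$ and $\gamma\in(0,\frac12)$, and set
$$r_0=n^{-4\varepsilon},\qquad\Delta=n^{-\varepsilon},\qquad B=n^{\varepsilon},\qquad\mu=(1-\gamma)^{-3}.$$
Divide $[0,P_{\max}]^n$ into at most $(C/r_0)^n$ cubes of side at most $r_0$. Retain the codewords in the most populated cube $\mathcal Q$. This reduces $\log N$ by at most $4\varepsilon n\log n+O(n)$.

Let $\widetilde W(\cdot|x)$ be $W(\cdot|x)$ conditioned on $\mathcal Y=\{0,\dots,\lfloor\log n\rfloor\}$. The discarded tail has probability $o(1/n)$, uniformly in $x$. Passing to $\widetilde W$ therefore changes the error probabilities by $o(1)$.

We have $\partial_x\log\widetilde W(y|x)=(y-\bar y)/(\lambda+x)$, where $\bar y$ is the mean of $\widetilde W(\cdot|x)$. Differentiating once more, we obtain
$$|\partial_x\widetilde W|\le C(\log n)\widetilde W,\qquad|\partial_x^2\widetilde W|\le C(\log n)^2\widetilde W. \tag{3}$$
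Fix $z^0\in\mathcal Q$ and put $\pi_t(y)=\widetilde W(y|z^0_t)$. By (3),
$$\widetilde W(y|x_t)=(1+O(r_0\log n))\,\pi_t(y)\qquad(x\in\mathcal Q). \tag{4}$$

Let $\mathcal F$ be the Euclidean space with coordinates indexed by pairs $(t,y)$, where $t\le n$ and $y\in\mathcal Y$. Define $\Phi:\mathcal Q\to\mathcal F$ by
$$\Phi(x)_{t,y}=\frac{\widetilde W(y|x_t)}{(\log n)^3\sqrt{\pi_t(y)}}.$$
The $t$-th block of $\Phi$ depends only on $x_t$. By (3) and (4), its first two derivatives have norm at most $1$. Consequently, the Jacobian $\Phi'$ and the remainder $R_z(x)=\Phi(x)-\Phi(z)-\Phi'(z)(x-z)$ satisfy
$$\|\Phi'(z)\|\le1,\quad\|\Phi'(x)-\Phi'(z)\|\le|x-z|_\infty,\quad|R_z(x)|\le\sqrt n\,|x-z|_\infty^2 \tag{5}$$
for all $x,z\in\mathcal Q$.

**Lemma 3.** *For every codeword $u\in\mathcal Q$ there is a linear map $F_u:\mathcal F\to\mathbb R^k$ with $|F_u|\le1$ such that*
$$|F_u(\Phi(u')-\Phi(u))|\ge\Delta \tag{6}$$
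*for every other codeword $u'\in\mathcal Q$.*

*Proof.* Write $m=m_n$, and let $S_i=\sum_tf_{i,t}(y_t)$, $i\le m$, be the statistics defining $\mathcal D_u$. After adjusting the thresholds, we may assume $f_{i,t}(0)=0$. The arrays $f_i=(f_{i,t}(y))_{t,y}$ then span a space of dimension at most $k$. Put $L=n^\varepsilon$, and regard $\pi$ as a measure on pairs $(t,y)$.

*Truncation.* Call $i$ *sparse* if $\pi\{f_i\ne0\}\le L$, and *diffuse* otherwise. By continuity, we can rescale each diffuse statistic, together with its threshold, so that
$$\sum_{t,y}\pi_t(y)\min\{1,f_{i,t}(y)^2\}=L. \tag{7}$$
Call a pair $(t,y)$ *large* if $f_{i,t}(y)\neq0$ for some sparse $i$, or $|f_{i,t}(y)|>1$ for some diffuse $i$. Write $f_t(y)=(f_{i,t}(y))_i\in\mathbb R^m$. Let $g_t(y)=0$ on large pairs, and $g_t(y)=f_t(y)$ on the others. Then
$$\pi\{\text{large}\}\le mL,\qquad\sum_{t,y}\pi_t(y)|g_t(y)|^2\le mL. \tag{8}$$

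The $m$ vectors $(\sqrt{\pi_t(y)}\,g_{i,t}(y))_{t,y}\in\mathcal F$ have norm at most $\sqrt L$ and span a space of dimension at most $k$. As the rows of $F_u$, take an orthonormal basis of this space, divided by $\sqrt k$ and padded with zero rows.

Suppose that (6) fails for some $u'$. Put $p_t=\widetilde W(\cdot|u_t)$, $p_t'=\widetilde W(\cdot|u_t')$ and $d_t=\sum_y(p_t'-p_t)(y)g_t(y)$. Then
$$\Big|\sum_td_t\Big|\le(\log n)^3\sqrt{mkL}\,\Delta=n^{-\varepsilon/2+o(1)}. \tag{9}$$

*Smoothing.* Esseen's inequality [11] states that, for independent real variables $\xi_t$ with independent copies $\xi'_t$,
$$\sup_c\Pr\Big(\Big|\sum_t\xi_t-c\Big|\le1\Big)\le C\Big(\sum_t\mathbb E\min\{1,(\xi_t-\xi_t')^2\}\Big)^{-1/2}.$$
We have $p_t(0)\ge e^{-\lambda-P_{\max}}$ and $p_t\ge\pi_t/2$. Hence (7) gives $\Pr_u(|S_i-c_i|\le1)=O(L^{-1/2})$ for each diffuse $i$.

Fix a smooth $\chi:\mathbb R\to[0,1]$ that vanishes on $[-\frac12,\frac12]$ and equals $1$ outside $[-1,1]$. Put
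$$\varphi(s)=\Gamma\big((\mathbf 1[s_i\le c_i])_i\big)\prod_{i\text{ diffuse}}\chi(s_i-c_i).$$
Since $m/\sqrt L\to0$, the vector $S=(S_1,\dots,S_m)$ satisfies
$$\mathbb E_u\varphi(S)\ge1-\lambda_1-o(1),\qquad\mathbb E_{u'}\varphi(S)\le\lambda_2+o(1). \tag{10}$$
The function $\varphi$ is smooth in the diffuse coordinates. Taking derivatives in those coordinates only, we have $|\nabla\varphi|\le C\sqrt m$ and $\|\nabla^2\varphi\|\le Cm$.

*Interpolation.* For $\vartheta\in[0,1]$, let the $Y_t$ be independent with laws $(1-\vartheta)p_t+\vartheta p'_t$. Let $S^{(t)}$ be $S$ without its $t$-th summand. Then
$$\frac{d}{d\vartheta}\mathbb E\varphi(S)=\sum_{t,y}(p'_t-p_t)(y)\,\mathbb E\big[\varphi(S^{(t)}+f_t(y))-\varphi(S^{(t)})\big].$$
By (4), $|p_t'-p_t|\le\eta\pi_t$ with $\eta=O(r_0\log n)$. Large pairs therefore contribute at most $\eta mL$. The other pairs change only diffuse coordinates. Taylor's formula and (8) show that the derivative equals
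$$\sum_t\langle d_t,\mathbb E\nabla\varphi(S^{(t)})\rangle+O(\eta m^2L).$$

Put $b_t=\sum_y\pi_t(y)\big(|g_t(y)|+\mathbf 1[(t,y)\text{ large}]\big)$. Then
$$|d_t|\le\eta b_t,\qquad\mathbb E|\nabla\varphi(S)-\nabla\varphi(S^{(t)})|\le Cmb_t.$$
Moreover, $\sum_tb_t^2\le2mL$ by Cauchy–Schwarz and (8). The derivative is thus
$$\Big\langle\sum_td_t,\ \mathbb E\nabla\varphi(S)\Big\rangle+O(\eta m^2L).$$
By (9), this is $o(1)$ uniformly in $\vartheta$, which contradicts (10). ∎

In the next lemma, an element of $\mathcal H^j$ is viewed as a linear map $\mathcal H\to\mathbb R^j$ with rows in $\mathcal H$.

**Lemma 4.** *Fix $j\ge1$. Let $\mathcal H$ be a Euclidean space with an $n$-dimensional subspace $\mathcal H_0$. For $i$ in a finite nonempty set $I$, let $a_i\in\mathcal H$ and $V_i\in\mathcal H^j$ have norm at most $2$. Assume that every $a_i$ and every row of every $V_i$ lies within distance $1/(B\log n)$ of $\mathcal H_0$, and that*
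$$|V_i(a_{i'}-a_i)|\ge\delta:=n^{-1/2}(\log n)^2\qquad(i\ne i'). \tag{11}$$
*Then there are a nonempty $J\subset I$, centers $a\in\mathcal H$ and $V\in\mathcal H^j$, and a $j\times j$ matrix $M$, with all singular values at least $1$ and $|\det M|=B$, such that*
$$\log|J|\ge\log|I|-\mu n\log B-9n$$
*and*
$$B|a_i-a|\le\log n,\qquad|M(V_i-V)|\le\log n\qquad(i\in J).$$

A covering argument would spend a factor of about $B^n$ to localize the $a_i$ alone. The lemma localizes the $V_i$ as well, at nearly the same price.

*Proof.* For a symmetric matrix $Q$ indexed by $0,\dots,j$, write $q=(Q_{01},\dots,Q_{0j})$ and
$$E(Q)=\operatorname{tr}Q+2(1-\gamma)|q|.$$
If $Q$ is positive semidefinite, then $\operatorname{tr}Q\le E(Q)\le2\operatorname{tr}Q$. For $p=(p_0,p')\in\mathbb R\times\mathbb R^j$, the triangle inequality gives
$$E(Q)-E(Q-pp^{\mathsf T})\ge|p|^2-2(1-\gamma)|p_0||p'|\ge\gamma|p|^2. \tag{12}$$

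*An extremal configuration.* A configuration is a tuple $(J,M,a,V)$ in which $\emptyset\ne J\subset I$, all singular values of $M$ are at least $1$, and $b:=|\det M|\le B$. Put
$$w_i=(w_{i,0},\dots,w_{i,j})=\big(b(a_i-a),\ M(V_i-V)\big),$$
and let $Q_i$ be the Gram matrix of these $j+1$ vectors. The *value* of the configuration is
$$\log|J|+\mu n\log b-\frac n2\max_{i\in J}E(Q_i).$$

Values are bounded above, and $(I,\mathrm{Id},0,0)$ has value at least $\log|I|-8n$. Choose a configuration within $1$ of the supremum. Comparing these two configurations gives $|w_i|^2=O(\log n)$ on $J$, and hence $|V|^2=O(\log n)$.

Sort the entries of $Q_i$ and of $Va_i$ into intervals of length $n^{-2}$. Replace $J$ by the largest of the $n^{O(1)}$ resulting classes. The value is still within $O(\log n)$ of the supremum, which implies the asserted bound on $|J|$.

If $b>B/(1+\gamma)$, multiplying $M$ by $(B/b)^{1/j}$ finishes the proof. We assume that $b\le B/(1+\gamma)$ and derive a contradiction. Fix $i_0\in J$ and put $Q=Q_{i_0}$. Choose a unit vector $\theta\in\mathbb R^j$ with $q=|q|\theta$, and set
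$$\mathbf e=(1,\theta),\qquad h_i=\sum_{l=0}^j\mathbf e_lw_{i,l}.$$

*Step 1: Stretching.* Replace $M$ by $(\mathrm{Id}+\gamma\theta\theta^{\mathsf T})M$. This is allowed, and it multiplies $b$ by $1+\gamma$. It increases $E(Q)$ by
$$(2\gamma+\gamma^2)\big(\mathbf e^{\mathsf T}Q\mathbf e-2\gamma|q|\big).$$
The value cannot increase by more than $O(\log n)$, so
$$\mu\log(1+\gamma)\le(\gamma+\gamma^2/2)\,\mathbf e^{\mathsf T}Q\mathbf e+o(1).$$
Since $\log(1+\gamma)>(1-\gamma)(\gamma+\gamma^2/2)$, the unstretched configuration satisfies
$$|h_i|^2=\mathbf e^{\mathsf T}Q_i\mathbf e\ge(1-\gamma)^{-2}\qquad(i\in J). \tag{13}$$
The remaining steps also refer to the unstretched configuration.

*Step 2: Moving the centers.* For a unit vector $\omega\in\mathcal H$, put $p_i(\omega)=(\langle w_{i,l},\omega\rangle)_{l=0}^j$. We claim that every nonempty $J'\subset J$ contains an index $i$ for which $p=p_i(\omega)$ satisfies
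$$\frac n2\big[E(Q)-E(Q-pp^{\mathsf T})\big]\le\log\frac{|J|}{|J'|}+O(\log n). \tag{14}$$

To see this, keep a fraction $n^{-O(1)}$ of $J'$ on which the vectors $p_i(\omega)$ agree within $n^{-2}$, and let $p$ be one of them. Move $a$ and $V$ so that each $w_{i,l}$ becomes $w_{i,l}-p_l\omega$. On the retained set, the new Gram matrices equal $Q-pp^{\mathsf T}+O(1/n)$. Comparing values proves (14).

*Step 3: The vector $q$ is not small.* Put $\sigma=n^{-1/2}\log n$. By (12) and (14), every unit vector $\omega$ satisfies
$$|\{i\in J:\ |p_i(\omega)|\ge\sigma\}|<|J|/(2j). \tag{15}$$
For $\omega=h_{i_0}/|h_{i_0}|$, this set contains $i_0$ by (13). Hence $|J|>2$.

Now apply (15) in the directions of the nonzero vectors among $w_{i_0,1},\dots,w_{i_0,j}$. More than half of $J$ avoids all the exceptional sets. Thus some $i\ne i_0$ in $J$ satisfies
$$|\langle w_{i_0,l},w_{i,0}\rangle|\le\sigma|w_{i_0,l}|\qquad(1\le l\le j).$$
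On the other hand,
$$\big(\langle w_{i_0,l},w_{i,0}\rangle\big)_{l=1}^j-q=bM(V_{i_0}-V)(a_i-a_{i_0}).$$
By (11) and the sorting of the $Va_i$, the right side has norm at least $\delta-O(n^{-2})$. Therefore
$$|q|\ge\delta-O(\sigma\sqrt{\log n})\ge\delta/2. \tag{16}$$

*Step 4: A random cap.* Write $h_i=ba_i+\theta^{\mathsf T}MV_i-h$, where $h$ does not depend on $i$. Since $\|M\|\le b\le B$, each $h_i$ lies within $O(1/\log n)$ of $\mathcal H_1=\mathcal H_0+\mathbb Rh$. This space has dimension $d\in\{n,n+1\}$.

Let $s=n^{-3/4}$, and choose $\omega$ uniformly on the unit sphere of $\mathcal H_1$. Its inner product with a given unit vector of $\mathcal H_1$ is at least $\sqrt s$ with probability at least $(1-s)^{(d-1)/2}/(2d)$. This follows by comparing the area of the cap with that of its base.

By averaging and (13), there are $\omega$ and $J'\subset J$ such that
$$\frac{|J'|}{|J|}\ge\frac{(1-s)^{n/2}}{2n+2},\qquad\langle\mathbf e,p_i(\omega)\rangle^2\ge\big((1-\gamma)^{-2}-o(1)\big)s\quad(i\in J').$$
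By (14), one of these vectors $p$ satisfies
$$E(Q)-E(Q-pp^{\mathsf T})\le(1+o(1))s. \tag{17}$$
In particular, $|p|^2=O(s)$ by (12).

The inequality of arithmetic and geometric means gives $|q-v|\le|q|-\langle\theta,v\rangle+|v|^2/(2|q|)$ for all $v\in\mathbb R^j$. Taking $v=p_0p'$ and using (16), we obtain
$$
\begin{aligned}
E(Q)-E(Q-pp^{\mathsf T})&\ge|p|^2+2(1-\gamma)p_0\langle\theta,p'\rangle-O(s^2/\delta)\\
&\ge(1-\gamma)\langle\mathbf e,p\rangle^2-o(s)\\
&\ge\frac{s}{1-\gamma}-o(s).
\end{aligned}
$$
This contradicts (17). ∎

We now combine the two lemmas.

*Stages.* A stage consists of a nonempty subcode $\mathcal C\subset\mathcal Q$, a point $z\in\mathcal Q$, a radius $0<r\le r_0$, a $k\times n$ matrix $G$, and a matrix $T=\operatorname{diag}(\tau_1,\dots,\tau_k)$ with $1\ge\tau_1\ge\dots\ge\tau_k\ge r/r_0$. We require that
$$|u-z|_\infty\le r,\qquad|T^{-1}(F_u\Phi'(z)-G)|\le1\qquad(u\in\mathcal C). \tag{18}$$
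We may multiply all the $F_u$ on the left by one orthogonal matrix, since this preserves Lemma 3. The first stage contains all codewords in $\mathcal Q$, with $z=z^0$, $r=r_0$, $G=0$ and $T=\mathrm{Id}$.

Put $\rho_l=32\tau_lr\sqrt n/\Delta$, and call $l$ *active* if $\rho_l>1$. The active indices are $1,\dots,j$ for some $j\ge0$.

*Normalization.* In $\mathcal H=\mathbb R^n\oplus\mathcal F$, with $\zeta=r/\sqrt{r_0}$, define
$$a_u=\frac{\big(u-z,\ \zeta^{-1}R_z(u)\big)}{r\sqrt n},\qquad V_u=T^{-1}\big(F_u\Phi'(z)-G,\ \zeta F_u\big).$$
By (5) and (18), the first components have norm at most $1$. The second components have norm at most $\sqrt{r_0}\le1/(B\log n)$. Moreover,
$$r\sqrt n\,TV_u(a_{u'}-a_u)=F_u(\Phi(u')-\Phi(u))-G(u'-u). \tag{19}$$

Since $|G|\le2$, we can keep a fraction $n^{-O(1)}$ of $\mathcal C$ on which $|G(u'-u)|\le\Delta/4$. For distinct retained codewords, (19) then has norm at least $3\Delta/4$. Its inactive coordinates have norm at most $\Delta/4$, because $|V_u(a_{u'}-a_u)|\le8$.

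If $j=0$, only one codeword can have been retained. Then $|\mathcal C|\le n^{O(1)}$, and we stop. If $j\ge1$, the active rows of the $V_u$ satisfy (11), since $\Delta/(2r_0\sqrt n)\ge\delta$.

*Passing to the next stage.* Apply Lemma 4 to the active rows, with $\mathcal H_0=\mathbb R^n$. Extend $M$ by the identity on the inactive coordinates, and put $r'=r/B$. On the resulting subcode, the codewords lie in a ball of radius $r'\sqrt n\log n$. The matrices $MT^{-1}F_u\Phi'(z)$ lie in a ball of radius $\log n+1$.

Cover the first ball by $(C\log n)^n$ cubes of side $r'$. Keep the most populated cube, and let $z'$ be a retained codeword. By (5), replacing $z$ with $z'$ moves each of the matrices by at most $B(r_0/r)r\le1$. Cover the enlarged matrix ball by $(C\log n)^{kn}$ unit balls, and again keep the most populated one. For some $G'$, the remaining subcode $\mathcal C'$ satisfies
$$|u-z'|_\infty\le r',\qquad|MT^{-1}(F_u\Phi'(z')-G')|\le1,$$
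and
$$\log|\mathcal C'|\ge\log|\mathcal C|-\mu n\log B-O(n\log\log n). \tag{20}$$

Let $\tau_1'\ge\dots\ge\tau_j'$ be the singular values of the active block of $TM^{-1}$. Since $M$ has singular values in $[1,B]$ and $|\det M|=B$,
$$\tau_l/B\le\tau_l'\le\tau_l,\qquad\prod_{l\le j}\frac{\tau_l}{\tau_l'}=B. \tag{21}$$
Take a singular value decomposition $TM^{-1}=O_1T'O_2$, and multiply the $F_u$ and $G'$ on the left by $O_1^{\mathsf T}$. This gives a new stage $(\mathcal C',z',r',G',T')$. The previously inactive values of $\tau_l$ are unchanged, and they remain inactive.

*Counting the stages.* Consider the nonnegative potential
$$\Psi=\sum_{l\text{ active}}2^{-l}\log(B^2\rho_l).$$
For $l\le j$, put $\rho_l'=32\tau_l'r'\sqrt n/\Delta$. By (21), $B^2\rho_l'\ge\rho_l>1$. The values that remain active form an initial segment of $\rho_1',\dots,\rho_j'$. The new potential is therefore at most $\sum_{l\le j}2^{-l}\log(B^2\rho_l')$. Using (21) again,
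$$
\begin{aligned}
\Psi-\Psi'&\ge\sum_{l\le j}2^{-l}\Big(\log B+\log\frac{\tau_l}{\tau_l'}\Big)\\
&\ge(1-2^{-j})\log B+2^{-j}\log B=\log B.
\end{aligned}
$$

At the first stage, the potential is
$$\Psi_0=(1-2^{-k})\log(32n^{1/2-\varepsilon})\le\tfrac12(1-2^{-k})\log n.$$
The process thus stops after at most $\Psi_0/\log B\le1/(2\varepsilon)$ steps. Summing (20), and adding the cost of selecting $\mathcal Q$, gives
$$\log N\le\Big(4\varepsilon+\frac\mu2(1-2^{-k})\Big)n\log n+O(n\log\log n).$$
Letting $n\to\infty$, and then $\varepsilon,\gamma\to0$, completes the proof of Theorem 1. ∎

### C. Lattice Codes (Proof of Theorem 2)

*Achievability.* Let $d=cn^{1/4}$, where $c$ is a large constant. By the Minkowski–Hlawka theorem [15], some full-rank lattice has minimum distance at least $d$ and covolume at most the volume of a ball of radius $d$. By averaging, one of its translates has at least $(An^{1/4}/(c\sqrt{2\pi e}))^n$ points in $(0,A]^n$.

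Accept $u$ if
$$\sum_t\big[(y_t-\lambda-u_t)^2-y_t\big]\le d^2/2.$$
This is the statistic of [1], except that we subtract $y_t$ instead of $\lambda+u_t$. The change makes its mean under $u'$ exactly $|u-u'|^2$. Its variance is $O(n)$, uniformly in $c$. Both error probabilities are therefore $O(c^{-4})$ by Chebyshev's inequality.

*Converse.* We find one codeword whose output distribution is close to a mixture of the output distributions of the others.

The group $\Lambda/2\Lambda$ has at most $2^n$ elements. Hence at least $N^2/2^n$ ordered pairs of codewords have their difference in $2\Lambda$. By convexity, their midpoints are codewords. For some $u\in\mathcal U$, the set
$$H=\{h\in\Lambda:\ u+h\in\mathcal U,\ u-h\in\mathcal U\}$$
thus has at least $N/2^n$ elements.

Define the linear forms $\ell_0(h)=\sum_th_t$ and $\ell_t(h)=h_t$ for $1\le t\le n$. Put $\beta_t=\max_{h\in H}|\ell_t(h)|$. By Definition 3, if $h\in\Lambda$ satisfies $|\ell_t(h)|\le\beta_t$ for all $0\le t\le n$, then $u+h\in\mathcal U$. Let $\Lambda'$ be the lattice generated by $H$. Any form with $\beta_t=0$ vanishes on $\Lambda'$.

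Fix a small $\kappa>0$, let $s^4=\kappa\lambda^2/n$, and define
$$\Theta(h)=\frac{|h|^2}{s^2}+(\log n)^2\sum_{t:\,\beta_t>0}\frac{\ell_t(h)^2}{\beta_t^2}.$$
Let $\nu$ be the distribution on $\Lambda'$ proportional to $e^{-\Theta(h)/2}$. By Poisson summation in the span of $\Lambda'$, the sum $\sum_{h\in\Lambda'}e^{-\Theta(h-v)/2}$ is largest at $v=0$ (see [13]). Completing the square, we obtain
$$\mathbb E_\nu e^{\ell(h)}\le e^{\sigma^2/2}\quad\text{for every linear form }\ell\text{ with }\ell^2\le\sigma^2\Theta. \tag{22}$$
The Chernoff bound now gives $\nu\{|\ell_t|>\beta_t\}\le2e^{-(\log n)^2/2}$. Hence $u+h\in\mathcal U$ with probability $1-o(1)$.

Next we bound $\nu(0)$. Partition $H$ by sorting each $h_t$ into intervals of length $\min(s,\beta_t/\log n)$, and $\ell_0(h)$ into intervals of length $\beta_0/\log n$. Forms with $\beta_t=0$ are ignored. There are at most $(C/s)^{n+1}$ classes, and differences within a class satisfy $\Theta\le2n+1$. Thus
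$$\frac1{\nu(0)}=\sum_{h\in\Lambda'}e^{-\Theta(h)/2}\ge e^{-n-1}\,\frac N{2^n}\Big(\frac sC\Big)^{n+1}.$$

Suppose that $N\ge(C'n^{1/4})^n$, with $C'$ sufficiently large in terms of $\kappa$. Then $\nu(0)=o(1)$, so the event $\mathcal G=\{h:\ u+h\in\mathcal U\setminus\{u\}\}$ has probability $1-o(1)$. Let $P$ be the mixture of the laws $W^n(\cdot|u+h)$ under $\nu(\cdot|\mathcal G)$.

Let $h,h'$ be independent with law $\nu$. The Poisson generating function gives
$$\sum_y\frac{P(y)^2}{W^n(y|u)}\le\nu(\mathcal G)^{-2}\ \mathbb E\exp\Big(\sum_t\frac{h_th_t'}{\lambda+u_t}\Big).$$
With an independent standard Gaussian vector $\xi$, two applications of (22) bound the expectation by
$$\mathbb Ee^{s^2|h'|^2/(2\lambda^2)}=\mathbb Ee^{(s/\lambda)\langle\xi,h'\rangle}\le\mathbb Ee^{s^4|\xi|^2/(2\lambda^2)}=(1-\kappa/n)^{-n/2}.$$
The total variation distance between $P$ and $W^n(\cdot|u)$ is therefore at most $\frac12\sqrt{e^{\kappa/2}-1}+o(1)$.

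However, $P(\mathcal D_u)\le\lambda_2$ and $W^n(\mathcal D_u|u)\ge1-\lambda_1$. For sufficiently small $\kappa$, this is a contradiction. Hence $N<(C'n^{1/4})^n$. ∎

### D. Randomized Receivers

Theorem 1 concerns deterministic receivers, as in [1]. It also determines the value of a fixed amount of randomness at the receiver.

**Corollary 5.** *Fix integers $1\le k\le K$ and positive error bounds satisfying*
$$\frac{k-1}K<\lambda_2,\qquad K\lambda_1+\frac{K\lambda_2}k<1.$$
*Suppose that the receiver for each message uses one of $K$ prescribed $(1,m_n)$-regions, chosen uniformly at random, where $2\le m_n=n^{o(1)}$. With errors averaged over this choice, the optimal rate is $\frac12(1-2^{-k})$.*

*Proof.* For the converse, intersect $k$ of the $K$ regions. The result is a $(k,km_n)$-region with error bounds $K\lambda_1$ and $K\lambda_2/k$, so Theorem 1 applies.

For achievability, use the code of Section IV-A. Draw $i$ uniformly from $\{1,\dots,K\}$, and accept if $|\sum_{l\le k}i^{\,l-1}Z_{u,l}|\le n^{\varepsilon/2}$. The statistic has bounded variance, and its mean under $u$ is zero. Under $u'\ne u$, the mean is a polynomial in $i$ of degree less than $k$. By (2), one coefficient has magnitude at least $An^\varepsilon/4$.

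Since Vandermonde matrices are invertible, all but at most $k-1$ of the $K$ means have magnitude $\Omega(n^\varepsilon)$. The error probabilities are thus $o(1)$ and at most $(k-1)/K+o(1)$. ∎

## V. Summary and Discussion

We have determined how far two restricted forms of DI coding can go on the Poisson channel with positive dark current. The rate $1/4$ of [1] is optimal for every deterministic receiver that makes $n^{o(1)}$ threshold comparisons on one additive statistic. With $k$ statistics, a rate $R<1/2$ requires
$$k\ge\log_2\frac1{1-2R}.$$
The layered construction of [5], [6] is therefore rate-optimal for each number of layers, even against nonlinear statistics. No fixed number of statistics reaches capacity in this decoder model.

Lattice codes also stop at $1/4$, whatever the decoder. This contrasts with message transmission, where lattice codes attain the capacity of the Gaussian channel [16].

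Two questions remain open. Our proof treats fixed $k$, and does not give the trade-off when $k$ grows with $n$. In addition, the codebook of [1] is an arbitrary saturated packing of a cube, and need not be a lattice. We do not know whether some saturated packing exceeds the rate $1/4$ with an unrestricted decoder.
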